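\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\plim}{P_{\mathrm{lim}}}
\newcommand{\bPlim}{\boldsymbol{P}_{\mathrm{lim}}}
\newcommand{\bPtau}{\boldsymbol{P}_{\boldsymbol{\tau}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\title{A short proof of FDR control with anytime-valid\\ Besag-Clifford p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

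\begin{document}

\maketitle

\begin{abstract}
When many permutation tests are run at once, much computation can be saved by ending each test as soon as its outcome is settled. Fischer, Barry and Ramdas showed that the Benjamini-Hochberg procedure keeps its false discovery rate guarantee when this is done with anytime-valid Besag-Clifford p-values, provided that the limiting permutation p-values are strongly positive regression dependent on the true hypotheses (PRDS). In this paper, we derive their theorem from one covariance inequality. Delaying the Besag-Clifford stopping time by one step multiplies the likelihood of the limiting p-value $q$ by a constant times $1-q$, and this can only lower the probability of an increasing event. No posterior distribution has to be evaluated, ties are allowed, and the conclusion improves from weak to strong PRDS. The same inequality also shows that weak PRDS of the limiting p-values suffices for the original conclusions.
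\end{abstract}

\tableofcontents

\section{Introduction}

The sequential permutation test of Besag and Clifford \cite{BC} compares an observed statistic $Y_0$ with resampled statistics $Y_1,Y_2,\ldots$ and calls draw $t$ a \emph{loss} if $Y_t\geq Y_0$. For a fixed integer $h\geq 1$, it waits for the $h$-th loss and reports
\begin{align}
P=\frac{h}{\gamma},\qquad\text{where }\ \gamma=\inf\{t\geq 1:L_t=h\}\ \text{ and }\ L_t=\sum_{s=1}^t\one\{Y_s\geq Y_0\}. \label{eq:BC}
\end{align}
This Besag-Clifford (BC) p-value is a noisy substitute for the limiting permutation p-value $\plim=\lim_{t\to\infty}L_t/t$. Now suppose that $M$ hypotheses are tested with the Benjamini-Hochberg (BH) procedure \cite{BH}. BH controls the false discovery rate (FDR) if its inputs are valid and positive regression dependent on the subset of true hypotheses (PRDS) \cite{BY}. It is natural to assume PRDS of the limiting p-values, since they are functions of the data alone. One must then show that the guarantee survives both the resampling noise and any early stopping.

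The earlier work relevant to this question falls into three groups.
\begin{enumerate}
\item Several methods let the multiple testing procedure steer the number of permutations; see, for example, \cite{SFN,ZZT,GHZ}.
\item Fischer, Barry and Ramdas \cite{FBR} run BH on the anytime-valid version of \eqref{eq:BC}, which is due to Fischer and Ramdas \cite{FR}. Their main theorem \cite[Theorem~4.2]{FBR} says that, under independent resampling, strongly PRDS limiting p-values yield weakly PRDS BC p-values, and that the stopped procedure controls the FDR. This is the theorem we reprove.
\item A monotone likelihood ratio is known to order posterior distributions, whatever the prior \cite{Lehmann,Whitt,Milgrom}. Monotonicity of the posterior of a latent variable is also an established route to PRDS; see \cite[Section~3]{BY} and, for a recent instance, \cite[Proposition~4]{Zhang}.
\end{enumerate}

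The only proof of the theorem that we know of is the one in \cite{FBR}. It conditions on the tail event $\{P\leq x\}$, whose likelihood is a sum of $h$ binomial terms. It evaluates the resulting posterior of $\plim$ under a uniform prior by means of incomplete beta integrals, and then applies twice a lemma on composing weak and strong PRDS relations. We condition on $\{\gamma=n\}$ instead. The likelihood is then proportional to the single term $q^h(1-q)^{n-h}$, and the classical principle in the third group applies in its most elementary form: for a random variable $Q\in[0,1]$ and a bounded nondecreasing function $g$,
\begin{align}
\EE[g(Q)(1-Q)]\leq \EE[g(Q)]\,\EE[1-Q]. \label{eq:cheb}
\end{align}
This is Chebyshev's covariance inequality. It holds because the right side exceeds the left by $\frac12\EE[(g(Q)-g(Q'))(Q-Q')]\geq0$, where $Q'$ is an independent copy of $Q$.

\paragraph{Our contributions.}
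The procedure and its FDR guarantee belong to \cite{FBR}, and \eqref{eq:cheb} is classical. We add the following.
\begin{enumerate}
\item A proof of the main theorem of \cite{FBR} in which one use of \eqref{eq:cheb} replaces both the posterior calculation and the composition lemma. It gives strong PRDS of the BC p-values and does not need uniform limiting p-values (Theorem~\ref{thm:main}).
\item As a by-product, a proof that the conclusions in \cite{FBR} hold when the limiting p-values are only weakly PRDS (Proposition~\ref{prop:weak}). This confirms a suspicion expressed there.
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:setup} describes the sampling model and three elementary properties of BC p-values. Section~\ref{sec:bh} states and discusses the results, which are proved in Appendix~\ref{app:proofs}. No result of \cite{FBR} is assumed.

\section{Anytime-valid BC p-values for multiple hypotheses\label{sec:setup}}

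In this section, we fix the setting, which is that of \cite{FBR}. For $i\in\{1,\ldots,M\}$, we test
\[
H_0^i:\ Y_0^i,Y_1^i,\ldots\text{ are exchangeable},
\]
and $I_0$ denotes the set of true hypotheses. The quantities $L_t^i$, $\gamma_i$, $P^i=h/\gamma_i$ and $\plim^i$ are defined as in the introduction, with $h/\infty=0$. We collect the p-values in the vectors $\bP$ and $\bPlim$. Further, $\bP^{-i}$ is $\bP$ without its $i$-th coordinate, and $(x,\bP^{-i})$ is $\bP$ with that coordinate replaced by $x$.

The \emph{anytime-valid BC p-value} \cite{FR,FBR} after $t$ draws is
\[
P_t^i=\frac{h}{t+h-L_t^i}\quad\text{for }t\leq\gamma_i,\qquad P_t^i=P^i\quad\text{for }t>\gamma_i.
\]
As $t-L_t^i$ never decreases, $P_t^i$ decreases to $P^i$, and it equals $P^i$ from time $\gamma_i$ on.

The permuted samples are generated independently for all hypotheses. That is, given the data, the $M$ sequences $(Y_t^i)_{t\geq1}$ are independent and each is i.i.d. By the law of large numbers, the conditional probability of a loss for $H_0^i$ is $\plim^i$. The conditional law of the losses thus depends on the data only through $\bPlim$, which gives the following formulation. (By de Finetti's theorem, it also holds if ``i.i.d.'' is relaxed to ``exchangeable''.)

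\begin{assumption}[Independent resampling]\label{ass:ind}
Given $\bPlim$, the indicators $\one\{Y_t^i\geq Y_0^i\}$, $t\geq1$, $1\leq i\leq M$, are independent Bernoulli variables with success probabilities $\plim^i$.
\end{assumption}

Vectors are compared coordinatewise. A Borel set $D\subseteq[0,1]^M$ is \emph{increasing} if its indicator is nondecreasing. Under Assumption~\ref{ass:ind}, the BC p-values have three standard properties.

\begin{enumerate}[label=(\Alph*)]
\item\label{A} \emph{Monotonicity.} For $x\in[0,1]$ and increasing $D$, the probability $\PP((x,\bP^{-i})\in D\mid\bPlim=\bp)$ is nondecreasing in $\bp$. Indeed, realize the loss indicators as $\one\{U_t^j<p_j\}$ with i.i.d.\ uniform variables $U_t^j$. Raising $p_j$ only adds losses, so it can only raise $P^j=h/\gamma_j$.

\item\label{B} \emph{Likelihood.} The waiting time for the $h$-th loss is negative binomial:
\[
\PP(\gamma_i=n\mid\bPlim,\bP^{-i})=\binom{n-1}{h-1}(\plim^i)^h(1-\plim^i)^{n-h},\qquad n\geq h.
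\]

\item\label{C} \emph{Validity} \cite{BC}. If $i\in I_0$, then $\PP(P^i\leq x)\leq x$ for all $x\in[0,1]$. Indeed, fix $n\geq h$ and call one of $Y_0^i,\ldots,Y_{n-1}^i$ \emph{large} if fewer than $h$ of the others equal or exceed it. At most $h$ are large, since the smallest of any $h+1$ is not. The event $\{P^i\leq h/n\}=\{\gamma_i\geq n\}$ says that $Y_0^i$ is large, so by exchangeability its probability is at most $h/n$.
\end{enumerate}

\section{The Benjamini-Hochberg procedure under positive dependence\label{sec:bh}}

Fix $\alpha\in(0,1)$. Applied to $\bp\in[0,1]^M$, the BH procedure rejects the set $R=\{i:p_i\leq\alpha m^*(\bp)/M\}$, where
\[
m^*(\bp)=\max\bigl\{m\in\{0,\ldots,M\}:\ |\{i:p_i\leq\alpha m/M\}|\geq m\bigr\}.
\]
The function $m^*$ is nonincreasing, and $|R|=m^*(\bp)$ by maximality. The FDR is $\EE[|R\cap I_0|/\max(|R|,1)]$.

\begin{property}[PRDS \cite{BY,FDR}]
A random vector $\bZ\in[0,1]^M$ is \emph{strongly PRDS} on $I_0$ if $x\mapsto\PP(\bZ\in D\mid Z^i=x)$ has a nondecreasing version for each $i\in I_0$ and each increasing $D$. It is \emph{weakly PRDS} on $I_0$ if, for all such $i$ and $D$, the function $x\mapsto\PP(\bZ\in D\mid Z^i\leq x)$ is nondecreasing on $\{x:\PP(Z^i\leq x)>0\}$.
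\end{property}

The strong form implies the weak one, because the average of a nondecreasing function over $[0,x]$ is nondecreasing in $x$. In both forms, the indicator of $D$ may be replaced by any nondecreasing Borel function $\varphi:[0,1]^M\to[0,1]$, since $\varphi$ is the uniform limit of $k^{-1}\sum_{l=1}^k\one\{\varphi\geq l/k\}$. As in \cite{FBR}, we pass from PRDS to the FDR by the following textbook result, whose usual proof is recalled in Appendix~\ref{app:BY}.

\begin{fact}[\cite{BY,BR,FDR}]\label{fact:BY}
If $\bZ$ is weakly PRDS on $I_0$ and $\PP(Z^i\leq x)\leq x$ for all $i\in I_0$ and $x\in[0,1]$, then BH applied to $\bZ$ has $\mathrm{FDR}\leq\alpha|I_0|/M$.
\end{fact}

\subsection{FDR control under strong PRDS}

The procedure of \cite{FBR} samples for $H_0^i$ until the $h$-th loss occurs or BH rejects $H_0^i$, that is, until
\begin{align}
\tau_i=\inf\{t\geq1:\ t=\gamma_i\ \text{ or }\ P_t^i\leq\alpha m_t^*/M\}. \label{eq:tau}
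\end{align}
Here $m_t^*$ is $m^*$ evaluated at the current p-values $(P^j_{\min(t,\tau_j)})_{j\leq M}$; nothing below changes if $(P_t^j)_{j\leq M}$ is used instead. Each $\tau_i$ is finite, because $P_t^i\leq h/(t+1)$ for $t<\gamma_i$ and BH rejects every p-value that is at most $\alpha/M$. We write $\bPtau=(P^1_{\tau_1},\ldots,P^M_{\tau_M})$.

The early stops are handled by a deterministic observation. It is taken from \cite[Lemma~4.1]{FBR}, and we prove it in full.

\begin{lemma}\label{lem:stop}
BH has the same rejection set on $\bPtau$ as on $\bP$.
\end{lemma}

We can now state the main theorem of \cite{FBR}, with its PRDS conclusion strengthened.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:ind} hold and let $\bPlim$ be strongly PRDS on $I_0$. Then $\bP=(h/\gamma_1,\ldots,h/\gamma_M)$ is strongly, and hence weakly, PRDS on $I_0$. Moreover, BH applied to $\bPtau$ has $\mathrm{FDR}\leq\alpha|I_0|/M\leq\alpha$.
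\end{theorem}

Two comments relate our proof to the original one. First, aiming for the stronger conclusion is what makes the argument short. Strong PRDS asks us to compare $\{\gamma_i=n\}$ with $\{\gamma_i=n+1\}$. Both events contain $h$ losses, and the second contains one more win, which contributes the factor $1-Q$ in \eqref{eq:cheb}. Of the three steps of the PRDS argument in \cite{FBR} (posterior calculation, composition lemma and monotonicity), only the monotonicity \ref{A} remains.

Second, \eqref{eq:cheb} holds for every distribution of $Q$, so the law of $\plim^i$ never has to be identified. The calculation in \cite{FBR} takes it to be uniform, which is correct when ties have probability zero. Ties cannot be avoided, however, when resampling from a finite group.

\begin{example}
In a trial with three treated and three control subjects, there are $20$ ways to assign the labels. The limiting p-value then lies in $\{1/20,2/20,\ldots,1\}$ and is not uniform on $[0,1]$. Our proof covers this case without change.
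\end{example}

\subsection{FDR control under weak PRDS}

Fact~\ref{fact:BY} needs only weak PRDS, and Fischer, Barry and Ramdas suggest that their use of the strong form may be due to their method of proof. The next result, which is not needed for Theorem~\ref{thm:main}, shows that this is so.

\begin{proposition}\label{prop:weak}
Let Assumption~\ref{ass:ind} hold and let $\bPlim$ be weakly PRDS on $I_0$. Then $\bP$ is weakly PRDS on $I_0$, and BH applied to $\bPtau$ has $\mathrm{FDR}\leq\alpha|I_0|/M$.
\end{proposition}

The reason is that $\{\gamma_i>t\}$ is the event that $\plim^i$ does not exceed an independent random threshold. One then applies \eqref{eq:cheb} to that threshold in place of $\plim^i$.

\section{Conclusion}

The guarantee for BH with anytime-valid BC p-values comes down to two observations.
\begin{enumerate}
\item Stopping for rejection changes only p-values that lie below the final BH threshold, and it leaves them below that threshold.
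\item One more win reweights the limiting p-value by the decreasing function $1-q$. Consequently, independent resampling preserves each of the two forms of PRDS.
\end{enumerate}
Independence across hypotheses enters through \ref{A} and \ref{B}. Like the theorem in \cite{FBR}, our results therefore do not cover schemes that reuse the same permutations for all hypotheses.

\appendix

\section{Omitted proofs\label{app:proofs}}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $k=m^*(\bP)$. Since $P_t^j\geq P^j$ for all $j$ and $t$, we have $m_t^*\leq k$ for all $t$ and $m^*(\bPtau)\leq k$. By \eqref{eq:tau}, each $j$ therefore satisfies $P^j_{\tau_j}=P^j$ or $P^j\leq P^j_{\tau_j}\leq\alpha k/M$. Hence
\[
\{j:P^j_{\tau_j}\leq\alpha k/M\}=\{j:P^j\leq\alpha k/M\}.
\]
This set has $k$ elements. So $m^*(\bPtau)=k$, and the two sides are the two rejection sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
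Fix $i\in I_0$, an increasing set $D$ and $n\geq h$ with $\PP(\gamma_i=n+1)>0$. By \ref{B}, also $\PP(\gamma_i=n)>0$. Put
\[
Q=\plim^i,\qquad E=\{(h/n,\bP^{-i})\in D\},\qquad g(Q)=\PP(E\mid Q).
\]
By \ref{A} and strong PRDS of $\bPlim$, we can take $g$ nondecreasing.

Write $\EE_n$ for expectation given $\gamma_i=n$. By \ref{B}, $E$ and $\gamma_i$ are independent given $Q$, and the law of $Q$ given $\gamma_i=n+1$ is its law given $\gamma_i=n$ reweighted by $1-Q$. Thus
\begin{align*}
\PP(\bP\in D\mid\gamma_i=n+1)\leq\PP(E\mid\gamma_i=n+1)
&=\frac{\EE_n[g(Q)(1-Q)]}{\EE_n[1-Q]}\\
&\leq\EE_n[g(Q)]=\PP(\bP\in D\mid\gamma_i=n),
\end{align*}
where the first inequality holds because $D$ is increasing and the second is \eqref{eq:cheb}. Since $P^i=h/\gamma_i$, and $\gamma_i<\infty$ almost surely by \ref{C}, this is strong PRDS of $\bP$.

By \ref{C} and Fact~\ref{fact:BY}, BH applied to $\bP$ has $\mathrm{FDR}\leq\alpha|I_0|/M$. By Lemma~\ref{lem:stop}, so does BH applied to $\bPtau$.
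\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The FDR bound follows from weak PRDS of $\bP$ exactly as above. Fix $i\in I_0$ and an increasing set $D$. As $\{P^i\leq x\}=\{\gamma_i\geq\lceil h/x\rceil\}$ for $x\in(0,1]$, it suffices to show that
\begin{align}
\PP(\bP\in D\mid\gamma_i>n)\leq\PP(\bP\in D\mid\gamma_i\geq n) \label{eq:goal}
\end{align}
for each $n\geq h$ with $\PP(\gamma_i>n)>0$. For such $n$ we also have $\PP(\gamma_i=n)>0$, by \ref{B} and the finiteness of $\gamma_i$. Define $Q$ and $E$ as before, and let $F(v)=\PP(Q\leq v)$ and $G(v)=\PP(E\mid Q\leq v)$, with $G(v)=0$ if $F(v)=0$. By \ref{A} and weak PRDS of $\bPlim$, the function $G$ is nondecreasing.

By Assumption~\ref{ass:ind}, we may realize the loss indicators as $\one\{U_t^j<\plim^j\}$, where the $U_t^j$ are i.i.d.\ uniform and independent of $\bPlim$. For $t\geq h$, let $T_t$ be the $h$-th smallest of $U_1^i,\ldots,U_t^i$. Then $\{\gamma_i>t\}=\{Q\leq T_t\}$. The variable $T_t$ is independent of $(Q,\bP^{-i})$ and has density proportional to $v^{h-1}(1-v)^{t-h}$. Conditioning on it gives
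\[
\PP(E\mid\gamma_i>t)=\frac{\int_0^1G(v)\,F(v)v^{h-1}(1-v)^{t-h}\,dv}{\int_0^1F(v)v^{h-1}(1-v)^{t-h}\,dv},\qquad h\leq t\leq n.
\]
If $n>h$, passing from $t=n-1$ to $t=n$ reweights this average by $1-v$, so \eqref{eq:cheb} yields
\[
\PP(E\mid\gamma_i>n)\leq\PP(E\mid\gamma_i\geq n).
\]
This also holds for $n=h$, where the left side is an average of $G$ and the right side is $\PP(E)=G(1)$. Now $\PP(\,\cdot\mid\gamma_i\geq n)$ is a mixture, with positive weights, of $\PP(\,\cdot\mid\gamma_i>n)$ and $\PP(\,\cdot\mid\gamma_i=n)$. Therefore
\[
\PP(\bP\in D\mid\gamma_i>n)\leq\PP(E\mid\gamma_i>n)\leq\PP(E\mid\gamma_i=n)=\PP(\bP\in D\mid\gamma_i=n),
\]
and using the mixture once more gives \eqref{eq:goal}.
\end{proof}

\section{The classical FDR bound for BH\label{app:BY}}

For the reader's convenience, we recall the standard telescoping argument \cite{BY,BR,FDR}.

\begin{proof}[Proof of Fact~\ref{fact:BY}]
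Fix $i\in I_0$ and let $K=m^*(\bZ)=|R|$ and $A_k=\{Z^i\leq\alpha k/M\}$. Put $b_0=0$ and $b_k=\PP(K\leq k\mid A_k)$ for $k\geq1$, reading probabilities given a null event as $0$. The set $\{\bp:m^*(\bp)\leq k-1\}$ is increasing, so weak PRDS gives $\PP(K\leq k-1\mid A_k)\geq b_{k-1}$. Hence
\[
\EE\left[\frac{\one\{i\in R\}}{\max(K,1)}\right]
=\sum_{k=1}^M\frac{\PP(A_k)}{k}\,\PP(K=k\mid A_k)
\leq\frac{\alpha}{M}\sum_{k=1}^M(b_k-b_{k-1})\leq\frac{\alpha}{M}.
\]
Summing over $i\in I_0$ completes the proof.
\end{proof}

\end{document}
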